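\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=25mm]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Fact}{Fact}
\newtheorem{Algo}{Algorithm}
\newtheorem*{Def}{Definition}
\newcommand{\Ud}{\mathsf U(d)}
\newcommand{\E}{\mathbf E}
\newcommand{\C}{\mathbb C}
\newcommand{\Rep}{\mathsf{Rep}}
\newcommand{\Cas}{\mathsf{Cas}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\hgt}{ht}

\title{From bias to error: Estimating functions on the unitary group\\ with fewer queries than tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suruga determined, up to a constant factor, how many queries to an unknown unitary $g\in\Ud$ are needed to estimate a square-integrable function $f(g)$ with small Haar-averaged bias. That criterion leaves the variance unrestricted. We determine this number $t$ of queries exactly, and then show how it governs the cost of a small mean squared error. For $t$ up to a small multiple of $\log d$, every such function can be estimated to constant relative error with $O(d^{2-2/(t+1)})$ queries to controlled $g$ and $g^*$, whereas tomography takes $\Theta(d^2)$. Conversely, in every even dimension some such function needs $\Omega(d^{2-6/(t+2)})$ queries. The worst-case cost is therefore $d^{2-\Theta(1/t)}$ up to constant factors, and it is $o(d^2)$ exactly when $t=o(\log d)$. With controlled $g$ alone, we determine the cost for each individual function from its Peter--Weyl spectrum, within a factor $O(d^{3/2})$ that is nearly attained.
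\end{abstract}

\section{Introduction}

A noiseless quantum device acts by a unitary matrix, and many questions about the device ask for a single number attached to that matrix. Transition amplitudes, traces and determinants are examples. When the device is a black box, one wants to know how often it must be run before the number is known accurately.

One can always learn the whole matrix first. In dimension $d$ this takes $\Theta(d^2)$ queries at constant accuracy~\cite{HKOT23}, and He, Li and Yang recently achieved this with parallel queries~\cite{HLY26}.

Particular quantities can be much cheaper. Amplitude and mean estimation~\cite{BHMT02,KO23} and shadow estimation of unitary channels~\cite{HLS26} treat amplitudes and expectation values. For smooth functions of Hamiltonian parameters, the optimal local Cram\'er--Rao bound is known~\cite{AMB26}. Semidefinite programs describe general problems with unitary oracles~\cite{Bar07,Bel15}, but they have to be solved anew for each problem.

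Suruga~\cite{Sur25} treated all $f\in L^2(\Ud)$ at once. The main theorem of that paper states that the number of queries needed for a small \emph{averaged bias} is $\Theta(\Rep_\eps(f))$, where $\Rep_\eps(f)$ is about half the degree of a polynomial that approximates $f$. An estimator of small bias can be far from $f(g)$ on every run. For a normalized matrix element of degree $k$, averaging out the fluctuations of Suruga's estimator takes of order $d^k$ queries, which exceeds tomography once $k>2$. This leaves open whether a small $\Rep_\eps(f)$ makes $f(g)$ any easier to learn than $g$.

\subsection{Our contributions}

We prove two results.
\begin{enumerate}[(i)]
\item We turn Suruga's characterization into an equality, and we bound from both sides the cost of replacing bias by mean squared error. A small $\Rep_\eps(f)$ always gives a polynomial saving over tomography, and the exponent of the saving is optimal within a factor $3$.
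\item For controlled queries alone, we give an explicit spectral quantity that plays the role of $\Rep_\eps(f)$ for the mean squared error.
\end{enumerate}

\subsubsection{First result}

We count the generalized queries of~\cite{Sur25}, which include controlled $g$ and controlled $g^*$ (Section~\ref{sec:model}).

\begin{Def}
Let $\hat f$ be the output of an algorithm. Write $B_\eps(f)$ and $M_\eps(f)$ for the least numbers of queries with which, respectively,
\[
\int\bigl|\E[\hat f\mid g]-f(g)\bigr|^2dg<\eps
\qquad\text{and}\qquad
\int\E\bigl[|\hat f-f(g)|^2\mid g\bigr]\,dg<\eps
\]
can be achieved. These integrals are the averaged bias and the mean squared error (MSE).
\end{Def}

Let $Q_{\le k}$ be the orthogonal projection of $L^2(\Ud)$ onto the polynomials of total degree at most $k$ in the entries of $g$ and $\bar g$. Then $\Rep_\eps(f)$ is the largest $m\ge0$ with $\|f-Q_{\le2m}f\|^2\ge\eps$, or $-1$ if there is none. The proofs in~\cite{Sur25} give $\Rep_\eps(f)+1\le B_\eps(f)\le4(\Rep_\eps(f)+1)$.

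\begin{Thm}\label{thm:main}
The constant $C$ and the implied constants below are absolute.
\begin{enumerate}[(a)]
\item For every $f\in L^2(\Ud)$ and $\eps>0$, we have $B_\eps(f)=\Rep_\eps(f)+1$.
\item Let $\|f\|\le1$, $0<\eps\le1$ and $B_\eps(f)\le t$, where $1\le t\le d/4$. Then
\[
M_{2\eps}(f)\le C\log^3\!\Bigl(\frac2\eps\Bigr)
\left(\frac{d^{\,2-2/(t+1)}}{\eps^{1/(t+1)}}+\frac{C^t\,d}{\sqrt\eps}\right).
\]
The algorithm queries only controlled $g$ and controlled $g^*$.
\item Let $d$ be even and $1\le t\le d$. There is a real function $f$ with $\|f\|=1$ that has an exactly unbiased $t$-query estimator and satisfies
\[
M_{1/2}(f)=\Omega\bigl(d+d^{\,2-6/(t+2)}\bigr).
\]
If $t\ge\ln d$, there is such a function with $M_{1/2}(f)=\Omega\bigl(d^2\sqrt{t/\ln d}\bigr)$.
\end{enumerate}
\end{Thm}

At constant accuracy, the hardest function with bias complexity $t=O(\log d)$ thus costs essentially
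\[
d^{\,2-\Theta(1/t)}
\]
queries. Corollary~\ref{cor:worst} gives the precise statement.

\paragraph{Remarks on Theorem~\ref{thm:main}.}
\begin{itemize}
\item Part (b) assumes no continuity, boundedness or symmetry. For $t=1,2,3$ it gives $O(d)$, $O(d^{4/3})$ and $O(d^{3/2})$ queries. For $t\ge2$ we know of no earlier bound below $d^2$ that holds for all $f$.
\item Part (c) is out of reach of the degree argument of~\cite{BBC01,Sur25}, which gives at most $t$ for these functions.
\item The dependence on $\eps$ in (b) is optimal up to logarithms when $t=1$, and for each fixed $t$ when $\eps\le d^{-2}$ (Proposition~\ref{prop:CR}).
\item We do not determine the exact exponent for $t\ge2$, nor whether (b) holds without inverse queries. Inverses are known to matter for amplitude estimation~\cite{TW25,ELZ26}. Only queries are counted, and the other gates need not be efficient.
\end{itemize}

\subsubsection{Second result}

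Let $M_\eps^{\rm c}(f)$ be defined like $M_\eps(f)$, with controlled $g$ as the only query. Let $P_\lambda f$ be the component of $f$ in the irreducible representation with highest weight $\lambda$. Put
\[
c_\lambda=\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j),
\qquad
\kappa_\lambda=c_\lambda+\Bigl(\sum_i\lambda_i\Bigr)^2 .
\]

\begin{Def}
$\Cas_\eps(f)$ is the least integer $m\ge0$ with
$\sum_{\lambda\ne0}\min\{1,\kappa_\lambda/m^2\}\,\|P_\lambda f\|^2<\eps$.
For $m=0$ the minimum is read as $1$.
\end{Def}

\begin{Thm}\label{thm:second}
For every $f\in L^2(\Ud)$ and $\eps>0$,
\[
\Cas_{9\eps}(f)\le M_\eps(f)\le M^{\rm c}_\eps(f)\le7d^{3/2}\,\Cas_\eps(f).
\]
\end{Thm}

In fixed dimension this determines the MSE complexity of every $f$, up to constant factors in the query count and in $\eps$. Section~\ref{sec:sharp} shows that the lower end is attained and that the exponent $3/2$ cannot be reduced.

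\subsection{Proof techniques}

\paragraph{Lower bounds.}
We keep the unknown unitary in a register $L^2(\Ud)$ and follow a progress measure, as in the adversary and recording methods~\cite{HLS07,Zha19}. We grade this register so that one query changes the grade by at most one. The progress operator is the grade-lowering part of multiplication by $f$. Its commutator with a query telescopes, leaving only the grade-preserving part. For a random polynomial that part is small, because a random walk on highest weights rarely returns to its initial grade.

Truncated multiplication by a random function was used for Boolean query lower bounds in~\cite{ABSW13}. Our grade-preserving part is an analogue of a Kikuchi matrix, and we bound it by matrix concentration as in~\cite{WEM19}. The lower bound in Theorem~\ref{thm:second} is the quantum Cram\'er--Rao argument~\cite{Hel69}.

\paragraph{Upper bounds.}
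We store $r$ copies of a state built from the entries of $g$. A quantum version of Hoeffding's U-statistic~\cite{Hoe48} has the desired mean on these copies, and standard deviation about $(d/\sqrt r)^t$. We estimate this mean with a quantum walk that touches one copy per step. The cost is about
\[
r+\sqrt r\,(d/\sqrt r)^t ,
\]
and the two terms balance at $r=d^{2-2/(t+1)}$. Trading a setup cost against cheap steps is the idea of quantum walk search~\cite{Amb07,MNRS11}, and our phase gate is the one of Kothari and O'Donnell~\cite{KO23}. Theorem~\ref{thm:second} uses the probe state of~\cite{HLY26}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects standard facts. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:appl} draws consequences. Two computations are in the appendix.

\section{Preliminaries}\label{sec:prelim}

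Throughout, $d\ge2$ and $dg$ is the Haar probability measure. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function, the length of a vector, or the norm of an operator. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_F$ are the trace and Frobenius norms. For a smooth real function $h$, the Hermitian matrix $\nabla h(g)$ is defined by $\Tr(H\nabla h(g))=\frac{d}{ds}h(ge^{isH})|_{s=0}$ for Hermitian $H$.

\begin{Fact}[{\cite[Theorem 4.1.1]{Tro15}}]\label{f:tropp}
For $D\times D$ matrices $A_\alpha$ and independent standard real Gaussians $\gamma_\alpha$,
\[
\E\Bigl\|\sum_\alpha\gamma_\alpha A_\alpha\Bigr\|\le\sqrt{2v\ln(2D)},
\qquad
v=\max\Bigl\{\Bigl\|\sum_\alpha A_\alpha^*A_\alpha\Bigr\|,\Bigl\|\sum_\alpha A_\alpha A_\alpha^*\Bigr\|\Bigr\}.
\]
\end{Fact}

\subsection{Prerequisites from representation theory}

The irreducible representations $\pi_\lambda$ are labelled by integer vectors $\lambda_1\ge\dots\ge\lambda_d$. Let $d_\lambda$, $\chi_\lambda$ and $\cM_\lambda$ be the dimension, the character and the span of the matrix elements. Let $\lambda^+$ be the partition formed by the positive entries of $\lambda$, and $\lambda^-$ the one formed by the absolute values of the negative entries. Put $|\lambda|=\sum_i|\lambda_i|$. The next two facts are textbook material~\cite{FH91}.

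\begin{Fact}\label{f:PW}
$L^2(\Ud)$ is the orthogonal sum of the $\cM_\lambda$, and the projection $P_\lambda$ onto $\cM_\lambda$ has kernel $d_\lambda\chi_\lambda(u^{-1}g)$. Moreover,
\[
d_\lambda=\prod_{i<j}\frac{\lambda_i-\lambda_j+j-i}{j-i},\qquad
\pi_\lambda\otimes g\cong\bigoplus_i\pi_{\lambda+e_i},\qquad
\pi_\lambda\otimes\bar g\cong\bigoplus_i\pi_{\lambda-e_i},
\]
where invalid labels are omitted. Hence the polynomials of degree at most $p$ in $g$ and at most $q$ in $\bar g$ form the sum of the $\cM_\lambda$ with $|\lambda^+|\le p$ and $|\lambda^-|\le q$. The range $\cQ_{\le k}$ of $Q_{\le k}$ is $\bigoplus_{|\lambda|\le k}\cM_\lambda$.
\end{Fact}

\begin{Fact}\label{f:cas}
The Laplacian of the Frobenius metric acts on $\cM_\lambda$ as $-c_\lambda$. The derivative along $g\mapsto e^{is}g$ acts as $i\sum_j\lambda_j$. So for a real polynomial $h$,
\[
\int\bigl(\|\nabla h\|_F^2+(\Tr\nabla h)^2\bigr)dg=\sum_\lambda\kappa_\lambda\|P_\lambda h\|^2 .
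\]
\end{Fact}

The formula for $c_\lambda$ gives $d\le c_\lambda\le|\lambda|^2+d|\lambda|$ for $\lambda\neq0$.

\begin{Fact}\label{f:hyper}
If $h\in\cQ_{\le k}$ and $k\le d$, then $\|h\|_{L^4}\le C_0^k\|h\|$ for an absolute constant $C_0\ge2$.
\end{Fact}

Indeed, $\Ud$ has logarithmic Sobolev constant $O(1/d)$~\cite{MM13}. By Gross's theorem~\cite{Gro75}, the heat semigroup at a time $O(1/d)$ is a contraction from $L^2$ to $L^4$. It remains to note that $c_\lambda\le2kd$ on $\cQ_{\le k}$.

A tensor in the representation $g^{\otimes p}\otimes\bar g^{\otimes q}$ is \emph{traceless} if contracting any of its first $p$ indices with any of its last $q$ indices gives zero.

\begin{Fact}[\cite{Koi89}]\label{f:koike}
For $p+q\le d$, the traceless tensors form the sum of the $\pi_\lambda$ with $|\lambda^+|=p$ and $|\lambda^-|=q$. The multiplicity $m_\lambda$ is the product of the numbers of standard tableaux of shapes $\lambda^+$ and $\lambda^-$.
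\end{Fact}

\subsection{Algorithms and their complexity}\label{sec:model}

Following~\cite{Sur25}, a \emph{generalized query} is a unitary $V(g)$ whose entries are affine functions of the entries of $g$ and $\bar g$. An $m$-query algorithm measures the state
\[
U_mV^{(m)}(g)\cdots U_1V^{(1)}(g)U_0|0\rangle,
\]
where the $U_j$ are fixed unitaries, and outputs a function $\hat f$ of the outcome. Intermediate measurements can be deferred.

We allow any complex output. The definition in~\cite{Sur25} asks for outputs in the range of $f$, but the algorithm there also needs unrestricted outputs. For the MSE the difference is minor, since moving the output to a nearest point of the closure of the range at most doubles the error.

Our basic state lives in $\cH=\C\oplus\C^{d\times d}\oplus\C^{d\times d}$:
\[
\psi_g=\frac1{\sqrt3}\Bigl(1\oplus\frac{g}{\sqrt d}\oplus\frac{\bar g}{\sqrt d}\Bigr)
=\bigl(1\oplus(g\otimes I)\oplus(I\otimes g^*)\bigr)\psi_I .
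\]
The unitary on the right is one generalized query, and so is its inverse. Each can be built from one controlled $g$ and one controlled $g^*$. Hence $\psi_g$ costs one query, and the controlled reflection about $\psi_g$ costs two.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The mean of an $m$-query estimator lies in $\cQ_{\le2m}$, as observed in~\cite{Sur25}. Conversely, the entries of $|\psi_g\rangle\langle\psi_g|^{\otimes m}$ span $\cQ_{\le2m}$. Measure this state with a finite POVM whose elements span all matrices. The outcome probabilities then span $\cQ_{\le2m}$, so every element of this space is the mean of some estimator. The least averaged bias with $m$ queries is therefore $\|f-Q_{\le2m}f\|^2$.
\end{proof}

\begin{Fact}[Phase estimation, see \cite{NC10}]\label{f:PE}
Let $0<\alpha,\delta\le1/4$. Given one copy of a state $v$ and $O(\alpha^{-1}\log(1/\delta))$ controlled uses of a unitary $U$, one can produce an angle $\tilde\varphi\in(-\pi,\pi]$ with the following property. It can be coupled to an eigenphase $\varphi$, drawn from the spectral measure of $U$ in $v$, so that the two are within $\alpha$ modulo $2\pi$ except with probability $\delta$.
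\end{Fact}

\section{Lower bound}\label{sec:lower}

We begin with the bounds that follow from first derivatives.

\begin{Prop}\label{prop:CR}
For every $f\in L^2(\Ud)$ we have $M_\eps(f)\ge\Cas_{9\eps}(f)$. For the unit vector $f=\sqrt2\operatorname{Re}\Tr g$ and $\eps\le1/2$, we have $M_\eps(f)\ge d/(10\sqrt\eps)$.
\end{Prop}

\begin{proof}
For $\|H\|\le1$, the function $s\mapsto V(ge^{isH})$ has norm $1$ and frequencies in $[-1,1]$. By Bernstein's inequality its derivative has norm at most $1$. So the final state $\xi$ of an $m$-query algorithm satisfies $\|\xi'\|\le m$ in this direction.

Let a real estimator be given by the observable $X$, with mean $h(g)$ and variance $\sigma(g)^2$. Then $h'=2\operatorname{Re}\langle(X-h)\xi,\xi'\rangle$. Maximizing over $H$ gives
\begin{equation}\label{eq:CR}
\|\nabla h(g)\|_1\le2m\,\sigma(g).
\end{equation}
By Fact~\ref{f:cas}, $\sum_\lambda\kappa_\lambda\|P_\lambda h\|^2\le8m^2\int\sigma^2$. Adding real and imaginary parts extends this to complex estimators. The MSE equals $\|f-h\|^2+\int\sigma^2$. Minimizing over each $P_\lambda h$ shows that it is at least
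\[
\sum_{\lambda\ne0}\frac{\kappa_\lambda}{\kappa_\lambda+8m^2}\|P_\lambda f\|^2
\ge\frac19\sum_{\lambda\ne0}\min\Bigl\{1,\frac{\kappa_\lambda}{m^2}\Bigr\}\|P_\lambda f\|^2 .
\]

For $f=\sqrt2\operatorname{Re}\Tr g$, the Laplacian of $f$ is $-d\cdot f$, and $\|\nabla f(g)\|\le\sqrt2$. We may take the estimator real. If its MSE is below $\eps$, then \eqref{eq:CR} gives
\[
d(1-\sqrt\eps)\le d\langle f,h\rangle=\int\Tr(\nabla f\,\nabla h)\,dg\le2\sqrt2\,m\sqrt\eps. \qedhere
\]
\end{proof}

For the rest of this section let $d=2b$. Define the \emph{height} of a label $\nu$ by
\[
\hgt(\nu)=\sum_{i\le b}\nu_i-\sum_{i>b}\nu_i,\qquad\text{so that}\quad0\le\hgt(\nu)\le|\nu| .
\]
Let $\Pi_a=\sum_{\hgt(\nu)=a}P_\nu$. For a bounded operator $Y$ on $L^2(\Ud)$, possibly tensored with a workspace, put $Y_s=\sum_a\Pi_{a+s}Y\Pi_a$. The summands have orthogonal domains and orthogonal ranges, so $\|Y_s\|\le\|Y\|$. By Fact~\ref{f:PW}, multiplication by an entry of $g$ or $\bar g$ has only the components $s=\pm1$.

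\begin{Prop}\label{prop:diag}
Let $f$ be a real polynomial whose monomials all have even degree. Let $F$ be multiplication by $f$, and let $\beta=\|F_0Q_{\le m}\|$. Every $m$-query algorithm has MSE at least
\[
\|f\|^2-(4m+1)^2\beta^2 .
\]
\end{Prop}

\begin{proof}
Only finitely many $F_s$ are nonzero, all with $s$ even. Put $\Gamma=\sum_{s<0}F_s$. Since $F$ is self-adjoint, $F=\Gamma+F_0+\Gamma^*$.

Regard the state after $j$ queries, as a function of $g$, as a unit vector $\xi_j$ in $\cQ_{\le j}$ tensored with the workspace. A query acts as a unitary $V=V_{-1}+V_0+V_1$. Here $V_0$ is the constant term, which acts on the workspace only and so commutes with every $F_s$. Since $f$ is scalar, $[F,V]=0$. The component of this identity that shifts the height by $s+1$ is
\[
[F_s,V_1]+[F_{s+2},V_{-1}]=0 .
\]
Summing over even $s\le-2$ gives
\[
[\Gamma,V]=\sum_{s\le-2}\bigl([F_s,V_{-1}]-[F_{s+2},V_{-1}]\bigr)=-[F_0,V_{-1}].
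\]
The operator $V_{-1}$ is a contraction and raises the degree by at most one. Hence $\|[\Gamma,V]\xi_j\|\le2\beta$ for $j<m$. The fixed unitaries commute with $\Gamma$. Also $\Gamma\xi_0=0$, because constants have the least possible height. Therefore $\|\Gamma\xi_m\|\le2m\beta$.

We may take the estimator real. It is then an observable $X$ on the workspace, and it commutes with $\Gamma$. Thus
\[
\E[f\hat f]=\langle X\xi_m,F\xi_m\rangle
=2\operatorname{Re}\langle X\xi_m,\Gamma\xi_m\rangle+\langle X\xi_m,F_0\xi_m\rangle
\le(4m+1)\beta\,\|X\xi_m\| .
\]
The MSE is $\|f\|^2-2\E[f\hat f]+\|X\xi_m\|^2$. Minimizing over $\|X\xi_m\|$ proves the claim.
\end{proof}

To find a function with small $\beta$, consider the Markov chain on labels that moves from $\nu$ to $\nu+e_i$ with probability $p_i(\nu)=d_{\nu+e_i}/(d\,d_\nu)$. The step lowers the height if $i>b$ and raises it otherwise.

\begin{Lem}\label{lem:down}
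$\displaystyle\sum_{i>b}p_i(\nu)\le\frac12\Bigl(1-\frac{b^2}{b^2+\hgt(\nu)}\Bigr)$.
\end{Lem}

\begin{proof}
Put $\ell_i=\nu_i-i$, a strictly decreasing sequence of integers. The dimension formula gives
\[
p_i=\frac1d\prod_{j\ne i}\Bigl(1+\frac1{\ell_i-\ell_j}\Bigr),
\]
and this product vanishes when $\nu+e_i$ is invalid. Let $I$ be either $\{1,\dots,b\}$ or $\{b+1,\dots,d\}$. For $i\in I$ put $w_i=\frac1b\prod_{j\in I\setminus\{i\}}(1+\frac1{\ell_i-\ell_j})\ge0$. Partial fractions give the classical identity (compare~\cite{PP68})
\begin{equation}\label{eq:pf}
\prod_{j\in I}\Bigl(1+\frac1{z-\ell_j}\Bigr)=1+b\sum_{i\in I}\frac{w_i}{z-\ell_i}.
\end{equation}
Comparing the coefficients of $z^{-1}$ and $z^{-2}$ at infinity yields
\[
\sum_{i\in I}w_i=1,\qquad b\sum_{i\in I}w_i\ell_i=\sum_{i\in I}\ell_i+\binom b2 .
\]
Draw $a\le b$ and $i>b$ independently with the weights $w$. Then $\ell_a-\ell_i>0$ and $\E(\ell_a-\ell_i)=(\hgt(\nu)+b^2)/b$. Apply \eqref{eq:pf} to the first half at $z=\ell_i$, and then use Jensen's inequality:
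\[
\sum_{i>b}p_i=\frac12\Bigl(1-b\,\E\frac1{\ell_a-\ell_i}\Bigr)
\le\frac12\Bigl(1-\frac b{\E(\ell_a-\ell_i)}\Bigr). \qedhere
\]
\end{proof}

\begin{Prop}\label{prop:random}
Let $t\ge1$, $m\ge0$, $R=m+4t$ and $q=b^2/(b^2+R)$. There is a real $f\in\cQ_{\le2t}$ with $\|f\|=1$ for which every $m$-query algorithm has MSE at least
\begin{equation}\label{eq:hard}
1-200R^2(R+2d^2)(1-q^2)^t .
\end{equation}
\end{Prop}

\begin{proof}
Let $x_\alpha=d^{-t}g_{i_1j_1}\cdots g_{i_{2t}j_{2t}}$, where $\alpha$ runs over all index sequences. Then $\sum_\alpha|x_\alpha|^2=1$. With independent standard real Gaussians put
\[
\phi=\sum_\alpha\gamma_\alpha x_\alpha,\qquad f=\phi+\bar\phi .
\]
We identify functions with multiplication operators. Let $Q=Q_{\le m+2t}$ and $A_\alpha=Q(x_\alpha)_0Q$. The operator $F_0$ maps $\cQ_{\le m}$ into the range of $Q$, so $\beta\le2\|\sum_\alpha\gamma_\alpha A_\alpha\|$.

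We bound the parameter $v$ of Fact~\ref{f:tropp}. The map $\mathcal T(Y)=\frac1d\sum_{i,j}\bar g_{ij}Yg_{ij}$ multiplies an integral kernel $Y(g,u)$ by $\frac1d\overline{\Tr(u^{-1}g)}$. By Fact~\ref{f:PW},
\[
\mathcal T(P_\mu)=\sum_ip_i(\mu-e_i)P_{\mu-e_i}.
\]
So $\mathcal T$ acts on combinations of the $P_\nu$ as the transition operator of the chain. Consequently
\[
\sum_\alpha(x_\alpha)_0^*(x_\alpha)_0=\sum_a\Pi_a\,\mathcal T^{2t}(\Pi_a)\,\Pi_a
\]
acts on $\cM_\nu$ as the probability that exactly $t$ of the first $2t$ steps from $\nu$ lower the height.

If $|\nu|\le m+2t$, all heights along these steps are at most $R$. By Lemma~\ref{lem:down}, the number of lowering steps is stochastically dominated by a binomial variable with parameters $2t$ and $p=(1-q)/2$. The Chernoff bound shows that the probability is at most $(4p(1-p))^t=(1-q^2)^t$. Complex conjugation sends $\cM_\nu$ to $\cM_{(-\nu_d,\dots,-\nu_1)}$, so it preserves height and degree. It turns $A_\alpha$ into $A_\alpha^*$. Hence the same bound holds for $\sum_\alpha A_\alpha A_\alpha^*$, and $v\le(1-q^2)^t$.

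The rank $D$ of $Q$ is at most $\binom{R+2d^2}{R}\le2^{R+2d^2}$, so $\ln(2D)\le R+2d^2$. Fact~\ref{f:tropp} gives $\E\beta\le2\sqrt{2v(R+2d^2)}$.

The functions $\phi$ and $\bar\phi$ are orthogonal, since they transform differently under $g\mapsto e^{is}g$. The Gaussian vector $\phi$ has $\E\|\phi\|^2=1$ and $\E\|\phi\|^4\le3$. H\"older's inequality gives $\E\|f\|=\sqrt2\,\E\|\phi\|\ge\sqrt{2/3}$. So some nonzero realization satisfies $\beta^2\le12v(R+2d^2)\|f\|^2$. Normalize it and apply Proposition~\ref{prop:diag}, using $4m+1\le4R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Every $f\in\cQ_{\le2t}$ has an unbiased $t$-query estimator by the proof of (a).

First take $R=\lfloor d^{2-6/(t+2)}/24\rfloor$. Since $1-q^2\le8R/d^2$, the term subtracted in \eqref{eq:hard} is at most
\[
10\,d^6\,(8R/d^2)^{t+2}\le10/27 .
\]
If $R\ge8d$, then $m=R-4t\ge R/2$, and Proposition~\ref{prop:random} gives $M_{1/2}(f)>R/2$. If $R<8d$, the trace example of Proposition~\ref{prop:CR} suffices. This proves the first bound. It also proves the second when $\ln d\le t\le100\ln d$.

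For $t>100\ln d$ take $R=\lfloor\frac1{40}d^2\sqrt{t/\ln d}\rfloor$. Then $b^2\le R\le d^{5/2}$ and $q\ge d^2/(8R)\ge5\sqrt{\ln d/t}$. The subtracted term is at most $600d^{15/2}d^{-25}<1/2$. Here $d>100\ln d$ forces $R\ge8d$, so again $M_{1/2}(f)>R/2$.
\end{proof}

\section{Upper bound}\label{sec:upper}

We first construct an observable of moderate variance on $r$ copies of $\psi_g$.

\begin{Prop}\label{prop:ustat}
Let $1\le t\le d/4$ and $t\le r\le d^2$. Let $h\in\cQ_{\le2t}$ be real with $\|h\|\le1$. There is a Hermitian operator $Z$ on $\cH^{\otimes r}$ whose mean in $\psi_g^{\otimes r}$ is $h(g)$ and whose variance $\sigma(g)^2$ satisfies
\[
\Bigl(\int\sigma(g)^2dg\Bigr)^{1/2}\le\Bigl(\frac{160\,d}{\sqrt r}\Bigr)^{t}.
\]
\end{Prop}

\begin{proof}
Write $\psi=\psi_g$. Lemma~\ref{lem:form} in the appendix gives a $2t$-linear form $\Lambda$ on $\cH$ with $\Lambda(\psi,\dots,\psi)=h(g)$ and the following property. If any $j\le t$ slots are left open and $\psi$ is put in the others, the squared Frobenius norm of the resulting tensor has Haar average at most $3^{7t}d^{2j}/j!$.

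Let $\Sigma$ exchange the two matrix blocks of $\cH$, so that $\Sigma\bar\psi=\psi$. Define $T'$ on $\cH^{\otimes t}$ by
\[
\langle\xi_1\otimes\dots\otimes\xi_t,\;T'\,\xi_{t+1}\otimes\dots\otimes\xi_{2t}\rangle
=\Lambda(\Sigma\bar\xi_1,\dots,\Sigma\bar\xi_t,\xi_{t+1},\dots,\xi_{2t}),
\]
and let $T$ be its Hermitian part. Expand
\[
T\psi^{\otimes t}=\sum_{I\subseteq\{1,\dots,t\}}\zeta_I\otimes\psi^{\otimes I^c},
\qquad\zeta_I\in(\psi^\perp)^{\otimes I}.
\]
Then $\zeta_\emptyset=h(g)$. For $|I|=j$, the length of $\zeta_I$ is at most the average of the norms of two tensors with $j$ open slots. Hence $\int\|\zeta_I\|^2dg\le3^{7t}d^{2j}/j!$.

Let $Z$ be the average of $T$, tensored with the identity, over all permutations of the $r$ copies. Then $Z\psi^{\otimes r}$ is the symmetrization of $T\psi^{\otimes t}\otimes\psi^{\otimes(r-t)}$. Symmetrizing the term indexed by $I$ gives an average of $\binom rj$ vectors of length at most $\|\zeta_I\|$, one for each set of positions occupied by $\psi^\perp$. These vectors are orthogonal. Hence the mean of $Z$ is $h(g)$, and
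\[
\sigma(g)=\|(Z-h(g))\psi^{\otimes r}\|\le\sum_{I\ne\emptyset}\binom r{|I|}^{-1/2}\|\zeta_I\| .
\]
Since $j!\binom rj\ge(r/e)^j$ and $r\le d^2$, the $L^2$ norm of the right side is at most $2^t3^{7t/2}(ed^2/r)^{t/2}$. This is below the stated bound.
\end{proof}

Ordinary mean estimation would prepare all $r$ copies again at each step. The following walk avoids that.

\begin{Algo}[Walk on stored copies]\label{alg:walk}
The space is $\C^r\otimes\cH^{\otimes r}$. Let $u\in\C^r$ be the uniform superposition and $P=|u\rangle\langle u|$. Let $D_j$ be the projection $I-|\psi_g\rangle\langle\psi_g|$ on copy $j$. Given $y\in\mathbb R$ and $\theta>0$, put $G=Z-y$ and
\[
U=\Bigl(P\otimes\frac{I+i\theta G}{I-i\theta G}-(I-P)\otimes I\Bigr)
\sum_{j=1}^r|j\rangle\langle j|\otimes(I-2D_j).
\]
Prepare $v=u\otimes\psi_g^{\otimes r}$, run phase estimation of $U$ on $v$ with parameters $\alpha,\delta$, and return $\tilde Y=\theta^{-1}\tan(\tilde\varphi/2)$.
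\end{Algo}

The first factor of $U$ does not depend on $g$. The second takes two queries: swap copy $j$ into a fixed position, reflect it about $\psi_g$, and swap it back. So one run takes $r+O(\alpha^{-1}\log(1/\delta))$ queries.

\begin{Lem}\label{lem:walk}
Let $\mu=h(g)-y$. Suppose that $|\mu|\le L$, $K\ge2$ and $\theta L\le1/2$, and take $\alpha=\theta L/(2K)$. Then
\[
\Pr\bigl(|\tilde Y-\mu|>L/K\bigr)\le16K^2\theta^2r\,\sigma(g)^2+\delta .
\]
\end{Lem}

\begin{proof}
Write $\Psi=\psi_g^{\otimes r}$. The operator $\mathcal N=\sum_jD_j$ has kernel $\C\Psi$, and its other eigenvalues are at least $1$. The vector $\zeta=(G-\mu)\Psi$ is orthogonal to $\Psi$ and has length $\sigma(g)$. Define
\[
w=i\theta\sqrt r\sum_j|j\rangle\otimes D_j\mathcal N^{-1}\zeta .
\]
Then $Pw=i\theta\,u\otimes\zeta$ and $\|w\|^2=\theta^2r\langle\zeta,\mathcal N^{-1}\zeta\rangle\le\theta^2r\sigma(g)^2$.

The second factor of $U$ fixes $v$ and negates $w$. It therefore sends $(1-i\theta\mu)v+w$ to
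\[
u\otimes(I-i\theta G)\Psi-(I-P)w .
\]
The first factor sends this to $u\otimes(I+i\theta G)\Psi+(I-P)w$. In other words,
\[
U\bigl((1-i\theta\mu)v+w\bigr)=(1+i\theta\mu)v+w .
\]
Let $v_\varphi$ and $w_\varphi$ be the components in the eigenspace of $e^{i\varphi}$, for $\varphi\in(-\pi,\pi]$. The identity becomes
\[
\bigl(\sin\tfrac\varphi2-\theta\mu\cos\tfrac\varphi2\bigr)v_\varphi=-\sin\tfrac\varphi2\;w_\varphi .
\]
Call $\varphi$ bad if $|\sin\frac\varphi2-\theta\mu\cos\frac\varphi2|>|\sin\frac\varphi2|/(4K)$. For bad $\varphi$ we have $\|v_\varphi\|\le4K\|w_\varphi\|$. So the bad eigenphases have total probability at most $16K^2\|w\|^2$.

If $\varphi$ is not bad, then $\varphi\ne\pi$, and $Y=\theta^{-1}\tan(\varphi/2)$ satisfies $|Y-\mu|\le|Y|/(4K)$. Hence $|Y|\le8L/7$ and $|Y-\mu|\le L/(2K)$. Also $|\varphi|/2\le4/7$ and $\alpha\le1/8$. When phase estimation succeeds, both $\varphi$ and $\tilde\varphi$ therefore lie in $(-\pi/2,\pi/2)$, where $\tan(\varphi/2)$ is $1$-Lipschitz. This gives $|\tilde Y-Y|\le\alpha/\theta=L/(2K)$.
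\end{proof}

Repeating the walk with shrinking $L$ controls the second moment of the error.

\begin{Prop}\label{prop:iterate}
In the setting of Proposition~\ref{prop:ustat}, let $0<\eta\le1$. Then $h$ can be estimated with MSE at most $(13\eta)^2$ using
\[
O\Bigl(\log^3(2/\eta)\Bigl(r+\frac{\sqrt r}{\eta}\Bigl(\frac{C_1d}{\sqrt r}\Bigr)^t\Bigr)\Bigr)
\]
queries, where $C_1\ge1$ is an absolute constant.
\end{Prop}

\begin{proof}
Let $K=C_0^{4t}$, so that $\|h\|_{L^4}^2\le K$ by Fact~\ref{f:hyper}. Put $L_j=K^{1-j}/\eta$, and let $J=O(\log(2/\eta))$ be least with $L_J\le\eta$. Set
\[
S=\sqrt{Jr}\,\Bigl(\frac{160d}{\sqrt r}\Bigr)^t\ge1,\qquad
\theta_j=\frac{\eta}{KSL_j},\qquad
\alpha=\frac{\eta}{2K^2S},\qquad
\delta=\frac{\eta^2}{L_0^2}.
\]
Start from $y_0=0$. For $j=0,\dots,J-1$, run Algorithm~\ref{alg:walk} on fresh copies with $y=y_j$ and $\theta=\theta_j$. Clip the result to $[-L_j,L_j]$ and add it to $y_j$ to obtain $y_{j+1}$. Output $y_J$. The number of queries is $J\bigl(r+O(K^2S\eta^{-1}\log(K/\eta))\bigr)$, which has the stated form.

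If $|h(g)|>L_0$, the error is at most $3|h(g)|$, because $|y_J|\le2L_0$. Such $g$ contribute at most $9\|h\|_{L^4}^4/L_0^2\le9\eta^2$ to the MSE.

Now let $|h(g)|\le L_0$. Say that round $j$ fails if $|h(g)-y_{j+1}|>L_{j+1}$. If no earlier round failed, then $|h(g)-y_j|\le L_j$ and clipping cannot increase the error. By Lemma~\ref{lem:walk}, round $j$ is the first to fail with probability at most $16K^2\theta_j^2r\sigma(g)^2+\delta$. In that case the final error is at most $L_j+\sum_{i\ge j}L_i\le3L_j$. If no round fails, it is at most $\eta$. These $g$ therefore contribute at most
\[
\eta^2+9\sum_{j<J}L_j^2\Bigl(16K^2\theta_j^2r\int\sigma^2dg+\delta\Bigr)\le(1+144+12)\eta^2 .
\]
The total is at most $166\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By (a), $\|f-Q_{\le2t}f\|<\sqrt\eps$. Apply Proposition~\ref{prop:iterate} to the real and imaginary parts of $Q_{\le2t}f$ with $\eta=\sqrt\eps/65$. The root mean squared error for $f$ is below $\sqrt\eps+26\eta<\sqrt{2\eps}$.

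It remains to choose $r$. Let $r_0=C_1^2d^2(d\eta)^{-2/(t+1)}$, and note that $r_0\ge d\ge t$. If $r_0\le d^2$, take $r=\lceil r_0\rceil$. Both terms in the query count are then $O(r_0)$. Otherwise take $r=d^2$, so that the two terms are at most $r_0$ and $C_1^td/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
The lower bound is Proposition~\ref{prop:CR}. Let $m=\Cas_\eps(f)$. If $m^2\le d$, then $\kappa_\lambda\ge m^2$ for every $\lambda\ne0$, and the constant estimate $\int f$ has MSE below $\eps$.

Otherwise apply Lemma~\ref{lem:probe} in the appendix with $N=\lceil6\sqrt d\,m\rceil>d$. It uses at most $7d^{3/2}m$ controlled queries and returns $g_0$ with $g=g_0u$. The law of $u$ is central and does not depend on $g$. Write $\E\,\pi_\lambda(u)=a_\lambda I$.

When $g$ is Haar distributed, $g_0$ is Haar distributed and independent of $u$. Output
\[
\E[f(g)\mid g_0]=\sum_\lambda a_\lambda P_\lambda f(g_0).
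\]
Its MSE is $\sum_\lambda(1-|a_\lambda|^2)\|P_\lambda f\|^2$. The lemma gives $1-|a_\lambda|^2\le\min\{1,\kappa_\lambda/m^2\}$, so the MSE is below $\eps$. Approximating the output in $L^2$ by a simple function makes the measurement finite and keeps the strict inequality.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{When tomography can be beaten}

Let $W(d,t)$ be the supremum of $M_{1/2}(f)$ over all $f$ with $\|f\|\le1$ and $B_{1/4}(f)\le t$.

\begin{Cor}\label{cor:worst}
There is an absolute constant $c>0$ such that, for even $d$,
\begin{align*}
\Omega\bigl(d+d^{2-6/(t+2)}\bigr)&\le W(d,t)\le O\bigl(d^{2-2/(t+1)}\bigr)&&(1\le t\le c\ln d),\\
\Omega\bigl(d^2\sqrt{t/\ln d}\bigr)&\le W(d,t)\le O\bigl(d^2\sqrt t\bigr)&&(c\ln d\le t\le d).
\end{align*}
In particular $W(d,1)=\Theta(d)$, and $W(d,t)=o(d^2)$ if and only if $t=o(\log d)$.
\end{Cor}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:main}(c). For the first upper bound choose $c$ so that $t\le c\ln d$ implies $t\le d/4$ and $C^t\le d^{1/3}$. At $\eps=1/4$, the second term in Theorem~\ref{thm:main}(b) is then $O(d)$ for $t=1$ and $O(d^{4/3})$ for $t\ge2$, so the first term dominates. For the second upper bound, $\kappa_\lambda\le10td$ when $|\lambda|\le2t\le2d$. Hence $\Cas_{1/2}(f)\le\lceil\sqrt{40td}\,\rceil$, and Theorem~\ref{thm:second} applies. The last assertion also uses that $W$ increases with $t$.
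\end{proof}

\subsection{Matrix elements of irreducible representations}

Fix $k=|\lambda|\ge1$ and take any unit vectors $x,y$. The matrix element $\langle x,\pi_\lambda(g)y\rangle$ has root mean square $d_\lambda^{-1/2}=\Theta(d^{-k/2})$. For a typical $g$, an estimate is informative only at that scale. There the algorithm of~\cite{Sur25} takes $O(d^k)$ queries, and amplitude estimation takes $O(d^{k/2})$. Theorem~\ref{thm:main}(b) reaches any fixed fraction of this scale, in root mean square, with
\[
O\bigl(d^{\,2-2/(\lceil k/2\rceil+1)}\bigr)
\]
queries. For every $k\ge3$ this is below both bounds and below tomography.

\subsection{Sharpness of the second result}\label{sec:sharp}

For the determinant, $\kappa_\lambda=d+d^2$, so $\Cas_\eps(\det)=\Theta(d/\sqrt\eps)$ for $\eps\le1$. Applying $d$ controlled queries to the antisymmetric state produces the phase $\det g$. Phase estimation with a sine state (the polynomial $q_1$ in the proof of Lemma~\ref{lem:probe}) then reaches MSE $\eps$ with $O(d/\sqrt\eps)$ queries. So the lower end of Theorem~\ref{thm:second} is attained up to a constant.

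For even $d$ and $t=\lceil\ln d\rceil$, the polynomial constructed for Theorem~\ref{thm:main}(c) has $\Cas_{1/2}(f)=O(\sqrt{d\log d})$ and $M_{1/2}(f)=\Omega(d^2)$. So the upper end is attained up to a factor $O(\sqrt{\log d})$, even with generalized queries.

\appendix
\section{Appendix}

\begin{Lem}\label{lem:form}
Let $1\le t\le d/4$ and $h\in\cQ_{\le2t}$ with $\|h\|\le1$. There is a $2t$-linear form $\Lambda$ on $\cH$ with $\Lambda(\psi_g,\dots,\psi_g)=h(g)$ and the following property. For every set $I$ of $j\le t$ slots, the tensor $\Lambda_I(g)$ obtained by putting $\psi_g$ in all other slots satisfies
\[
\int\|\Lambda_I(g)\|_F^2\,dg\le3^{7t}d^{2j}/j! .
\]
\end{Lem}

\begin{proof}
\emph{Dimensions.} Let $|\lambda^+|=p$, $|\lambda^-|=q$ and $n=p+q\le d/2$. The dimension formula gives
\[
\frac{d_\lambda}{d_{\lambda^+}d_{\lambda^-}}
=\prod_{\lambda_i>0>\lambda_l}\Bigl(1-\frac{\lambda_i|\lambda_l|}{(l-i+\lambda_i)(l-i+|\lambda_l|)}\Bigr).
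\]
Here $l-i\ge d/2$, so the product lies between $1-4pq/d^2\ge3/4$ and $1$. By the hook-content formula, $p!\,q!\,d_{\lambda^+}d_{\lambda^-}/m_\lambda$ is a product of $n$ numbers in $[d/2,3d/2]$. Since $2^{-n}n!\le p!\,q!\le n!$, we obtain
\begin{equation}\label{eq:dim}
3^{-n}\frac{d^n}{n!}\le\frac{d_\lambda}{m_\lambda}\le3^n\frac{d^n}{n!}.
\end{equation}

\emph{Coefficients.} Call a $d^n\times d^n$ matrix $A$ \emph{reduced} if all its rows and columns are traceless tensors. Put $h_A(g)=\Tr\bigl(A(g^{\otimes p}\otimes\bar g^{\otimes q})\bigr)$. By Fact~\ref{f:koike}, $h_A=\sum_\lambda\Tr(A_\lambda\pi_\lambda)$, where $A_\lambda$ is the partial trace of the $\lambda$-block of $A$ over the multiplicity space. Schur orthogonality gives $\|h_A\|^2=\sum_\lambda\|A_\lambda\|_F^2/d_\lambda$. Also $\sum_\lambda\|A_\lambda\|_F^2/m_\lambda\le\|A\|_F^2$, with equality for $A=\bigoplus_\lambda A_\lambda\otimes I/m_\lambda$.

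Let $h_{p,q}$ be the sum of the $P_\lambda h$ with $|\lambda^+|=p$ and $|\lambda^-|=q$. Then \eqref{eq:dim} has two consequences.
\begin{itemize}
\item Every reduced $A$ satisfies $\|h_A\|^2\le3^nn!\,d^{-n}\|A\|_F^2$.
\item There is a reduced $A$ with $h_A=h_{p,q}$ and $\|A\|_F^2\le3^nd^n\|h_{p,q}\|^2/n!$.
\end{itemize}
Take this $A$ and choose $k$ of its $n$ tensor factors. Fixing the row and column indices in those factors leaves a reduced matrix $A'$ of order $n-k$. The numbers $\|A'\|_F^2$ sum to $\|A\|_F^2$ over all values of the fixed indices. Hence
\begin{equation}\label{eq:slice}
\sum_{A'}\|h_{A'}\|^2\le9^nd^k\frac{(n-k)!}{n!}\|h_{p,q}\|^2\le9^n\frac{d^k}{k!}\|h_{p,q}\|^2 .
\end{equation}

\emph{The form.} Define $\Lambda^{p,q}$ from the expression for $h_A$ as follows. Replace the $p$ factors $g$ by $\sqrt{3d}$ times the second blocks of the first $p$ arguments. Replace the $q$ factors $\bar g$ by $\sqrt{3d}$ times the third blocks of the next $q$ arguments. Multiply by $\sqrt3$ times the first coordinate of each remaining argument. Then $\Lambda^{p,q}(\psi_g,\dots,\psi_g)=h_{p,q}(g)$.

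If $k$ of the $j$ open slots are among the first $n$, then $\|\Lambda_I^{p,q}(g)\|_F^2=3^jd^k\sum_{A'}|h_{A'}(g)|^2$. By \eqref{eq:slice} and $d^{2k}/k!\le d^{2j}/j!$, its average is at most $3^{5t}d^{2j}\|h_{p,q}\|^2/j!$. Put $\Lambda=\sum_{p+q\le2t}\Lambda^{p,q}$. There are at most $9^t$ terms and $\sum\|h_{p,q}\|^2\le1$, so the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The probe in the next lemma is the antisymmetrized sine state of~\cite{HLY26}. We need its effect on each representation, including the global phase, so we give the calculation.

\begin{Lem}\label{lem:probe}
For an integer $N>d$, one can use $dN$ controlled queries to output $g_0\in\Ud$ such that $u=g_0^{-1}g$ has a central law that does not depend on $g$. Writing $\E\,\pi_\lambda(u)=a_\lambda I$, we have $1-|a_\lambda|^2\le34d\,\kappa_\lambda/N^2$.
\end{Lem}

\begin{proof}
The polynomials $q_j(z)=\sqrt{2/N}\sum_{l=1}^{N-1}\sin(\pi jl/N)z^{l-1}$, for $1\le j\le d$, are orthonormal on the unit circle. They satisfy $\|(1-z)q_j\|^2=2-2\cos(\pi j/N)\le\pi^2j^2/N^2$. For $u$ with eigenvalues $z_1,\dots,z_d$ put
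\[
\omega(u)=\det[q_j(z_i)]\Big/\prod_{i<j}(z_j-z_i).
\]
This is a symmetric polynomial in the $z_i$, hence a polynomial in the entries of $u$, of degree at most $dN$. By Weyl's integration formula, $|\omega|^2$ is a probability density on $\Ud$. Under it the eigenvalues have density $|\det[q_j(z_i)]|^2/d!$ with respect to the uniform measure.

Right translation on polynomials of degree at most $dN$ in $g$ alone is a unitary representation. All its constituents occur in $(1\oplus g)^{\otimes dN}$. With an ancilla, it can therefore be applied to $\omega$ using $dN$ controlled queries. Measuring the position in $L^2(\Ud)$ gives $x$ with density $|\omega(xg)|^2$. Put $g_0=x^{-1}$. Then $u$ has density $|\omega|^2$.

Write $u=e^{i\Theta}$ with eigenangles $\vartheta\in(-\pi,\pi]$. Since $|\vartheta|\le\frac\pi2|1-e^{i\vartheta}|$,
\[
\E\|\Theta\|_F^2=\sum_j\|\vartheta q_j\|^2\le25d^3/N^2 .
\]
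Each $|q_j|^2$ is even in $\vartheta$. Expanding the determinant therefore gives
\[
\E(\Tr\Theta)^2=\sum_j\|\vartheta q_j\|^2-\sum_{j,l}|\langle q_j,\vartheta q_l\rangle|^2\le25d^3/N^2 .
\]
Let $\Theta_\lambda$ be the generator of $s\mapsto\pi_\lambda(e^{is\Theta})$. The form $\Tr\Theta_\lambda^2/d_\lambda$ is invariant under conjugation, so it splits over the scalar and traceless parts of $\Theta$. On traceless matrices it is a multiple of the squared Frobenius norm, and its sum over an orthonormal basis is at most $c_\lambda$. Hence
\[
1-|a_\lambda|^2\le2(1-\operatorname{Re}a_\lambda)\le\E\frac{\Tr\Theta_\lambda^2}{d_\lambda}
\le\frac{25d^3}{N^2}\Bigl(\frac{c_\lambda}{d^2-1}+\frac{(\sum_i\lambda_i)^2}{d^2}\Bigr)
\le\frac{34d\,\kappa_\lambda}{N^2}. \qedhere
\]
\end{proof}

\end{document}
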